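# An affine–quadratic dichotomy for the bias terms of non-critical acyclic random walks in the orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov reward approach needs bounds on the bias terms that are uniform in time. For random walks in the positive orthant with negative drift and component-wise linear rewards, Bai and Goseling proved a quadratic bound. We determine when it can be replaced by an affine one.

We consider irreducible, positive recurrent nearest-neighbour walks in any dimension that are homogeneous on a finite partition into boxes. We assume that the velocities of the induced chains are non-critical and have an acyclic sign pattern, which is weaker than negative drift. Affine bounds then exist for all component-wise linear rewards if and only if the walk does not scatter. If it scatters, some such reward has bias terms of exactly quadratic order. Under negative drift, the criterion is that every induced chain has a single closed class. For elliptic walks in dimension three we also allow contracting spirals, which are not acyclic. The constants are not explicit.

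**Keywords:** Markov reward approach, bias terms, affine bounds, induced chains, scattering

## 1 Introduction

Let $R$ be a Markov chain with an unknown stationary distribution $\pi$, and let $\mathcal F=\sum_n\pi(n)F(n)$. The Markov reward approach [6] estimates $\mathcal F$ by comparing $R$ with a chain whose stationary distribution is known. The error is controlled by the *bias terms* $F^t(n')-F^t(n)$, where $F^t(n)$ is the expected reward collected in $t$ steps from $n$. They have to be bounded for all $t$ at once.

The bounds used for queueing models are usually affine in $n$. They are found by hand [6] or by linear programming [2, 10], and neither method always succeeds. Bai and Goseling [1] raised the question of whether such failures come from the methods or from the absence of an affine bound. For an ergodic walk in the orthant with negative drift and a component-wise linear reward, their Theorem 4.6 gives
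$$|F^t(n+u)-F^t(n)|\le V(n)+V(n+u)+b_0,\qquad V(n)=\sum_i v_in_i^2 .$$
Lyapunov bounds for Poisson's equation [8, 9] estimate the solution rather than its differences, so they are also quadratic here, although those of [8] are computable. In Stein's method, differences have been estimated for particular queues by synchronous coupling [4].

The *contributions* of this paper are the following. They concern irreducible, positive recurrent nearest-neighbour walks that are homogeneous on a finite partition into boxes. The remaining terms are defined in Sections 3 and 5.

1. For non-critical acyclic walks in any dimension we prove a dichotomy (Theorem 4.6). Without scattering, every component-wise polynomial reward of degree $q$ has bias terms $O((1+|n|)^q)$, which is the optimal order. With scattering, some such reward has bias terms of exact order $|n|^{q+1}$.
2. Under negative drift, affine bounds exist for all component-wise linear rewards if and only if every induced chain has one closed class (Theorem 5.1). A three-dimensional example has a bias term equal to $N(N-1)/20$ at the state $(N,0,0)$. Thus the obstruction considered in [1] is real, and we identify when it occurs.
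3. Without negative drift, we obtain affine bounds for non-critical monotone walks with irreducible induced chains, in any dimension (Theorem 5.2). For non-critical elliptic walks in dimension three that have no spiral or a contracting one, we give a necessary and sufficient sign condition (Theorem 5.3).

Induced chains, their velocities, acyclicity and scattering come from the stability theory of Malyshev and Menshikov [7, 13, 14]. We adapt these notions to reducible induced chains. The compactification of the state space is that of Hunt and Kurtz [11], and the passage from contraction at large scale to moment bounds follows Dai and Meyn [5]. The main proof rescales a hypothetical counterexample and applies a Liouville theorem, a strategy familiar from elliptic regularity [15].

Section 2 describes the model. Section 3 introduces the induced chains and estimates their hitting times. Section 4 proves the dichotomy, and Section 5 treats three classes of walks. Section 6 contains two examples of quadratic growth.

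## 2 Model description

Let $S=\{0,1,\dots\}^M$ and $[M]=\{1,\dots,M\}$. Write $|z|=\max_i|z_i|$, and let $e_i$ be the unit vectors. The walk $R$ has transition matrix $P$ and moves from $n$ to $n+u\in S$ with probability $p_{n,u}$, where $u\in\{-1,0,1\}^M$.

Throughout, we assume that for some integer $L\ge1$ the probabilities $p_{n,u}$ depend on $n$ only through $n\wedge L=(\min(n_i,L))_i$. This is homogeneity on a finite partition into boxes. The definition in [1] permits arbitrary finite partitions, but all examples there are of this type.

**Definition 2.1.** Let $q\ge0$ be an integer. A function $F:S\to\mathbb R$ is a *reward of degree $q$* if, for some $L'$, it agrees with a polynomial of degree at most $q$ on each set on which $n\wedge L'$ is constant.

Component-wise linear rewards have degree 1, and indicators of boxes have degree 0. Given $F$, we increase $L$ so that $L'=L$ works. Then
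$$|F(n)|\le c(1+|n|)^q,\qquad |F(n+e_j)-F(n)|\le cq(1+|n|)^{q-1}\quad\text{if }n_j\ge L. \tag{1}$$
The letter $c$ denotes constants that depend neither on the state nor on time.

## 3 Preliminaries

### 3.1 The bias terms

Put $F^t=\sum_{k<t}P^kF$. For $u\in\{-1,0,1\}^M$ with $n+u\in S$, the bias terms are $D_u^t(n)=F^t(n+u)-F^t(n)$. We have
$$F^{t+1}=F+PF^t,\qquad PF^t-F^t=P^tF-F. \tag{2}$$
If $R$ is irreducible and positive recurrent and $F$ is $\pi$-integrable, averaging the second identity over $t$ gives
$$\sup_{t,u}|D^t_u(n)|\ge|F(n)-\mathcal F|. \tag{3}$$
So no bound can grow more slowly than the reward.

### 3.2 Induced chains

The space $\bar S=(\{0,1,\dots\}\cup\{\infty\})^M$ is countable, compact and metrizable. Setting $p_{x,u}=p_{x\wedge L,u}$ and $\infty\pm1=\infty$ extends $R$ to a chain $X_t$ on $\bar S$. We always record the whole step $u$, also in the infinite coordinates. For $x\in\bar S$, let $|x|$ be the largest finite coordinate, or $0$ if there is none.

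For $B\subseteq[M]$, let $S_B$ be the set of points whose finite coordinates are exactly those in $B$. The restriction of the chain to $S_B$ is the *induced chain* $R_B$. We often use the following coupling.

> **(C)** If $y\in S_B$, $x_i=y_i$ for $i\in B$, and $x_j\ge L+s$ for $j\notin B$, then the chains started at $x$ and $y$ can be made to take the same first $s$ steps.

**Definition 3.1.** A *regime* is a positive recurrent class $E$ of an induced chain $R_A$. We write $A(E)=A$. If $\pi_E$ is its stationary distribution, its *velocity* is
$$v^E=\sum_{x\in E}\pi_E(x)\sum_u p_{x,u}\,u .$$
Let $I^+(E)$ and $I^-(E)$ be the sets of $j\notin A$ with $v_j^E>0$ and $v_j^E<0$, respectively. The regime $E$ is an *exit* of $B$ if
$$A(E)\subseteq B\subseteq A(E)\cup I^+(E).$$
If $\emptyset\ne J\subseteq I^-(E)$ and $E'$ is an exit of $A(E)\cup J$, we draw an *arc* $E\to E'$ *through* $A(E)\cup J$.

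Every regime $E$ is an exit of $A(E)$, and no arc is a loop. Informally, the coordinates in $A(E)$ stay small while the others move with velocity $v^E$. When those in $J$ have become small too, the walk continues in an exit of $A(E)\cup J$.

**Definition 3.2.** The walk $R$ is *non-critical* if $v_j^E\neq0$ for every regime $E$ and every $j\notin A(E)$. It is *acyclic* if the arcs form no directed cycle. It *scatters* if some $B\subseteq[M]$ has two different exits.

### 3.3 Motion in one regime

Fix a state $o^E$ in each regime $E$. For $r\ge L$ let
$$W_r(E)=\{x\in\bar S:\ x_i=o^E_i\text{ for }i\in A(E),\ \ x_j\ge r\text{ for }j\notin A(E)\}.$$
These sets form a neighbourhood base of $o^E$.

In this subsection we fix $E$ and drop it from the notation. Let $Z_t$ be the sum of the first $t$ steps of the chain started at $o$. Let $0=\zeta_0<\zeta_1<\dots$ be the times at which this chain visits $o$. Put $\xi_m=\zeta_m-\zeta_{m-1}$ and $\xi=\xi_1$. By regeneration, $\mathbb EZ_\xi=v\,\mathbb E\xi$ and $Z_t/t\to v$ almost surely. In particular $v_i=0$ for $i\in A$. Define
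$$\tau=\inf\{t: X_{t,j}<L\text{ for some }j\notin A\},$$
$$\phi(r)=\mathbb P\big(r+Z_{t,j}<L\text{ for some }t\ge0,\ j\in I^+\big).$$
From every $x\in W_L$ we realize the chain as $X_t=x+Z_t$ for $t\le\tau$.

**Lemma 3.3.**

(a) We have $\phi(r)\to0$, and $\sum_r\phi(r)<\infty$ if $\mathbb E\xi^2<\infty$. If $E$ is an exit of $B$ and $x\in W_r\cap S_B$, then $\mathbb P_x(\tau<\infty)\le\phi(r)$. If also $A\ne B$ and $\phi(r)<1$, then $x$ is transient.

(b) Suppose that $R$ is non-critical, that $E$ is not an exit of $B$, and that $x^k\in S_B$ tend to $o$. Let $\theta_k=\min_{j\in I^-}x_j^k/|v_j|$. For the chains started at $x^k$, almost surely $\tau/\theta_k\to1$ and $Z_\tau/\theta_k\to v$.

(c) In the situation of (b), let $Y$ be the union of the sets $S_{A\cup J}$ with $\emptyset\ne J\subseteq B\cap I^-$. If $h_k:S_B\to[0,1]$ satisfy $\limsup_{k\to\infty,\,x\to y}h_k(x)\le\beta$ for all $y\in Y$, then
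$$\limsup_k\mathbb E_{x^k}h_k(X_\tau)\le\beta .$$

*Proof.* (a) For $j\in I^+$ we have $Z_{t,j}\to\infty$. This gives everything except summability. With $\delta=v_j\mathbb E\xi/2$,
$$\sup_t(-Z_{t,j})\le\sup_{m\ge0}(\delta m-Z_{\zeta_m,j})+\sum_{m\ge0}(\xi_{m+1}-\delta m)^+ .$$
Let $\mathbb E\xi^2<\infty$. Then the sum has finite mean. So does the first term, because the maximum of a random walk with negative mean and finite variance has finite mean [12]. Hence $\phi$ is summable.

(b) The set $B\cap I^-$ is non-empty, so $\theta_k$ is finite, and $\theta_k\to\infty$. For $j\in I^+$ we have $\inf_t(x^k_j+Z_{t,j})\to\infty$. Also $\max_{t\le2\theta_k}|Z_t-tv|=o(\theta_k)$. Both claims follow.

(c) We first show that the coordinates of $X_\tau$ in $A$ are tight. For $j\notin A$, the random walk $(Z_{\zeta_m,j})_m$ has non-zero mean. Its expected number of visits to any integer is therefore at most some $G<\infty$.

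Suppose that $\zeta_m<\tau\le\zeta_{m+1}$ and $|X_{\tau,i}-o_i|>K$ for some $i\in A$. Then $\xi_{m+1}>K$, and for some $j\notin A$,
$$L\le x_j^k+Z_{\zeta_m,j}<L+\xi_{m+1}.$$
Since $\xi_{m+1}$ is independent of $Z_{\zeta_m}$, summing over $m$ and $j$ bounds the probability of this event by $MG\,\mathbb E[\xi;\xi>K]$. This proves tightness.

The coordinates of $X_\tau$ in $I^+$ tend to infinity, those outside $B$ are infinite, and some coordinate outside $A$ equals $L-1$. Thus every subsequential weak limit $\mu$ of the laws of $X_\tau$ has $\mu(Y)=1$. Choose a finite subset of $Y$ of $\mu$-mass greater than $1-\varepsilon$. It has an open neighbourhood on which $h_k\le\beta+\varepsilon$ for large $k$. The portmanteau theorem now gives (c). ∎

### 3.4 Hitting times

We need all moments of the time that an induced chain takes to reach an exit. For the chain $R_B$, let $\sigma_r$ be the entrance time of the union of the sets $W_r(E)$ over the exits $E$ of $B$.

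**Definition 3.4.** The set $B$ is *regular* if $S_B$ contains finitely many regimes and, for all $r\ge L$ and $\alpha\ge1$, there is a $c$ such that
$$(\mathbb E_x\sigma_r^\alpha)^{1/\alpha}\le c(1+|x|),\qquad x\in S_B .$$

The empty set is regular, and a regular set has an exit. If $A(E)$ is regular, the return time $\xi$ of $E$ has all moments. Indeed, by Lemma 3.3(a), for large $r$ the time $\sigma_r$ from a state of $E$ is the hitting time of $o^E$.

Now let $B\neq\emptyset$ be a set whose proper subsets are all regular. Then only finitely many regimes have $A(E)\subsetneq B$. Let $O_r$ be the union of $W_r(E)\cap S_B$ over the exits $E$ of $B$ with $A(E)\ne B$. Let $\eta(K)$ be the entrance time of $O_r\cup\{x\in S_B:|x|\le K\}$, and put
$$f_{b,c}(x)=\mathbb P_x\big(\eta(b|x|)>c|x|\big),\qquad x\in S_B .$$
Write $\partial S_B=\bigcup_{B'\subsetneq B}S_{B'}$. A point or subset $Y$ of $\partial S_B$ is *$b$-good* if, for every $r$, there is a $c$ such that $f_{b,c}(x)\to0$ whenever $x\in S_B$ tends to a point of $Y$. It is *good* if it is $b$-good for all $b>0$. Finite unions of good sets are good.

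**Lemma 3.5.** Let $R$ be non-critical, and let all proper subsets of $B\ne\emptyset$ be regular.

(a) If $B'\subsetneq B$ and $o^E$ is good for every exit $E$ of $B'$, then $S_{B'}$ is good.

(b) Let $A(E)\subsetneq B$. If $S_{A(E)\cup J}$ is good for every non-empty $J\subseteq I^-(E)$ with $A(E)\cup J\subsetneq B$, then $o^E$ is good.

(c) If $\partial S_B$ is good, then $B$ is regular.

*Proof.* (a) Given $b$ and $r$, take a $c$ that works for $b/2$ at all the points $o^E$. Fix $y\in S_{B'}$ and $\varepsilon>0$. Choose $r'$ such that $f_{b/2,c}\le\varepsilon$ on $W_{r'}(E)\cap S_B$ for all exits $E$ of $B'$. Then choose $s$ with $\mathbb P_y(\sigma_{r'}>s)\le\varepsilon$.

Let $x\in S_B$ agree with $y$ on $B'$ and have all other coordinates at least $r'+s$. By (C), with probability at least $1-\varepsilon$, the chain from $x$ enters one of these sets $W_{r'}(E)$ within $s\le|x|$ steps. Its norm is then at most $2|x|$. Hence $f_{b,2c+1}(x)\le2\varepsilon$.

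(b) If $E$ is an exit of $B$, then $f_{b,c}$ vanishes near $o^E$. Otherwise let $x^k\to o^E$ in $S_B$. By Lemma 3.3(b) there is a constant $c_0$, depending only on $E$, such that with probability tending to one, $\tau\le c_0|x^k|$ and $|X_\tau|\le(1+c_0)|x^k|$.

Put $b'=b/(1+c_0)$, and take a $c$ that works for $b'$ on all the sets in the hypothesis. By the strong Markov property,
$$f_{b,\,c_0+c(1+c_0)}(x^k)\le o(1)+\mathbb E_{x^k}\big[f_{b',c}(X_\tau)\,\mathbf 1(|X_\tau|>b|x^k|)\big].$$
The last term tends to zero by Lemma 3.3(c). The indicator takes care of the case $A(E)\cup J=B$.

(c) Since $\sigma_r$ increases with $r$, we may take $r$ so large that all states of $O_r$ are transient. By compactness there is an integer $c$ with $f_{1/2,c}(x)\to0$ as $|x|\to\infty$. Fix $\alpha$, and choose $K$ such that
$$2^{-\alpha}+(1+c)^\alpha f_{1/2,c}(x)\le(3/4)^\alpha\qquad\text{for }|x|>K.$$
Let $Q=\{x\in S_B:|x|\le K\}$. Run the chain in rounds, where a round from $x$ lasts $\min(\eta(|x|/2),c|x|)$ steps. Stop as soon as the state between two rounds lies in $O_r\cup Q$.

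Let $N_m$ be the norm at the start of round $m$, with $N_m=0$ after stopping. Then $\mathbb EN_{m+1}^\alpha\le(3/4)^\alpha\,\mathbb EN_m^\alpha$ and $\eta(K)\le c\sum_mN_m$. Minkowski's inequality gives
$$(\mathbb E_x\eta(K)^\alpha)^{1/\alpha}\le4c|x|. \tag{4}$$

A recurrent class of $R_B$ avoids $O_r$. By (4) it meets the finite set $Q$ and returns to $Q$ in finite mean time. So there are finitely many recurrent classes, and all of them are regimes.

The time $\sigma_r$ is the entrance time of $H=O_r\cup\{o^E:E\subseteq S_B\}$. This set is accessible from every state. Indeed, a path that avoids $O_r$ visits $Q$ infinitely often, and so almost surely enters a recurrent class. Thus there are $s$ and $\delta>0$ with $\mathbb P_x(\sigma_r\le s)\ge\delta$ on $Q$.

From $Q$, make repeated trials. Each trial consists of $s$ steps followed by the wait until $O_r\cup Q$ is entered. It meets $H$ with conditional probability at least $\delta$, and by (4) its length has a bounded conditional $\alpha$-th moment. Hence
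$$(\mathbb E_x\sigma_r^\alpha)^{1/\alpha}\le4c|x|+c'\sum_{m\ge0}(1-\delta)^{m/\alpha}. \qquad∎$$

**Lemma 3.6.** Let $R$ be non-critical. If the arcs through proper subsets of $B$ form no cycle, then $B$ and all its subsets are regular. This applies to every $B$ if $R$ is acyclic, and it always applies if $|B|\le2$.

*Proof.* By induction on $|B|$, the proper subsets of $B$ are regular. The regimes with $A(E)\subsetneq B$ and the arcs in question form a finite acyclic graph. By Lemma 3.5(a) and (b), $o^E$ is good as soon as $o^{E'}$ is good for all successors $E'$ of $E$. So all these points are good, and (a) and (c) show that $B$ is regular.

If $|B|\le2$, all the arcs in question start at the one-point regime $S_\emptyset$, so they form no cycle. ∎

## 4 Bounds on the bias terms

In Sections 4.1 and 4.2, $F$ is a reward of degree $q$, and we assume:

> **(H)** $R$ is irreducible, positive recurrent and non-critical, and all subsets of $[M]$ are regular.

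By Lemma 3.3(a), the only exit of $[M]$ is then $S$. We take $o^S=0$. The hitting time $\tau_0$ of the origin satisfies
$$\mathbb E_n(1+|n|+\tau_0)^\alpha\le c_\alpha(1+|n|)^\alpha\qquad\text{for all }\alpha\ge0. \tag{5}$$
Fix a vector $a$ with positive entries, and put $w(n)=(1+a\cdot n)^q$. The choice of $a$ matters only in Section 5.3.

### 4.1 A bound of degree $q+1$

**Lemma 4.1.** Under (H), for all $n$ and $t$,
$$|P^tF(n)|\le cw(n),\qquad |F^t(n)-F^t(0)|\le c(1+|n|)^{q+1}.$$

*Proof.* Let $\xi$ be the return time to $0$. Since $P^s(0,m)\le\pi(m)/\pi(0)$,
$$P^sw(0)\le\mathbb E_0\sum_{k<\xi}w(X_k)\le c\,\mathbb E\xi^{q+1}<\infty.$$
Splitting at $\tau_0$ gives
$$P^tw(n)\le c\,\mathbb E_n(1+|n|+\tau_0)^q+\sup_sP^sw(0)\le cw(n).$$
This proves the first bound. By (2) and Dynkin's formula,
$$F^t(0)-F^t(n)=\mathbb E_n\sum_{k<\tau_0}(P^tF-F)(X_k).$$
Stopping at $\tau_0$ is justified by $|F^t|\le ctw$, (5) and dominated convergence. The second bound follows from (5). ∎

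### 4.2 Normalized bias terms

Let
$$d^j_T(n)=\max_{t\le T}|D^t_{e_j}(n)|,\qquad \Gamma_T=\sup_{n,j}\frac{d_T^j(n)}{w(n)}.$$
The numbers $\Gamma_T$ are finite and non-decreasing. Each bias term is a sum of at most $M$ differences in coordinate directions, so our aim is to show that $\Gamma_T$ is bounded.

In this subsection we suppose that $\Gamma_T\to\infty$. For $y\in\bar S$ define
$$\gamma_j(y)=\limsup_{T\to\infty,\ S\ni n\to y}\frac{d^j_T(n)}{\Gamma_T\,w(n)},\qquad \gamma=\max_j\gamma_j .$$
The functions $\gamma_j$ are upper semicontinuous and take values in $[0,1]$. Compactness of $\bar S$ and Lemma 4.1 give, respectively,
$$\max_{\bar S}\gamma=1,\qquad \gamma=0\ \text{ on }S. \tag{6}$$

The first lemma carries $\gamma_j$ to the end of a regime.

**Lemma 4.2.** Let $E\neq S$ be a regime and let $j\notin A(E)$. Then
$$\gamma_j(o^E)\le\kappa_E\,\sup\{\gamma_j(y):\ y\in S_{A(E)\cup J},\ \emptyset\ne J\subseteq I^-(E)\},$$
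where $\kappa_E<\infty$, and $\kappa_E=1$ if $a\cdot v^E\le0$.

*Proof.* If $n_j\ge L$, the step distributions at $n$ and $n+e_j$ coincide. By (1) and (2),
$$d_T^j(n)\le cq(1+|n|)^{q-1}+Pd^j_T(n).$$
For $n\in W_L(E)\cap S$, iterate this inequality up to the time $\tau\le\tau_0$. Using (5) and $d^j_T\le\Gamma_Tw$, we obtain
$$d_T^j(n)\le cw(n)+\mathbb E_nd_T^j(X_\tau), \tag{7}$$
with $c$ independent of $T$.

Take $n^k\to o^E$ and $T_k\to\infty$ that realize $\gamma_j(o^E)$. Put $h_k=d^j_{T_k}/(\Gamma_{T_k}w)$ and $\Theta_k=w(X_\tau)/w(n^k)$. By Lemma 3.3(b) with $B=[M]$,
$$a\cdot X_\tau=a\cdot n^k+\theta_k\big(a\cdot v^E+o(1)\big),\qquad \theta_k\le c\,a\cdot n^k.$$
So $\limsup\Theta_k\le\kappa_E:=(1+c(a\cdot v^E)^+)^q$ almost surely. By (5), $\Theta_k$ is bounded in $L^2$, and hence $\mathbb E(\Theta_k-\kappa_E)^+\to0$. Dividing (7) by $\Gamma_{T_k}w(n^k)$ gives
$$h_k(n^k)\le o(1)+\kappa_E\,\mathbb E_{n^k}h_k(X_\tau).$$
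Lemma 3.3(c) completes the proof. ∎

Next we rescale $F^t$ near a point of $S_B$, where $B\ne[M]$. Let
$$\Omega_B=\{z\in\mathbb Z^M:z_i\ge0\text{ for }i\in B\}.$$
For $z\in\Omega_B$, let $\hat z\in S_B$ be obtained by replacing the coordinates outside $B$ by $\infty$. The *lifted chain* on $\Omega_B$ moves from $z$ to $z+u$ with probability $p_{\hat z,u}$. Write $\partial_jg(z)=g(z+e_j)-g(z)$.

**Lemma 4.3.** Let $B\ne[M]$, $y\in S_B$ and $i\in[M]$. There are a function $g$ on $\Omega_B$, harmonic for the lifted chain, and a point $z^0$ with $\hat z^0=y$, such that
$$|\partial_ig(z^0)|=\gamma_i(y),\qquad |\partial_jg(z)|\le\gamma_j(\hat z)\le1\quad\text{for all }j\text{ and }z.$$

*Proof.* Take $n^k\to y$, $T_k\to\infty$ and $t_k\le T_k$ that realize $\gamma_i(y)$. Let $m^k$ be $n^k$ with its coordinates in $B$ set to zero. For large $k$, the point $z^0=n^k-m^k$ does not depend on $k$. For fixed $z\in\Omega_B$ and large $k$, define
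$$g_k(z)=\frac{F^{t_k}(m^k+z)-F^{t_k}(m^k)}{\Gamma_{T_k}w(n^k)}.$$
We have $m^k+z\to\hat z$ and $w(m^k+z)/w(n^k)\to1$. Therefore $\limsup_k|\partial_jg_k(z)|\le\gamma_j(\hat z)$.

As $g_k(0)=0$, a subsequence converges pointwise to a function $g$ with the stated differences. By (2) and Lemma 4.1, $|PF^t-F^t|\le cw$ uniformly in $t$. Since $\Gamma_{T_k}\to\infty$, the limit $g$ is harmonic. ∎

Call a regime $E$ *flat* if $\gamma_j(o^E)=0$ for all $j\notin A(E)$. The next lemma is the Liouville theorem on which the proof rests.

**Lemma 4.4.** Suppose that $B\ne[M]$ has exactly one exit $E$.

(a) If $j\notin B$, then $\gamma_j\le\gamma_j(o^E)$ on $S_B$.

(b) If $E$ is flat, then $\gamma=0$ on $S_B$.

*Proof.* Let $A=A(E)$ and $\Omega(r)=\{z\in\Omega_B:\hat z\in W_r(E)\}$. Since $E$ is the only exit, $\sigma_r$ is the time at which the lifted chain enters $\Omega(r)$. It has finite mean.

(a) Take $y\in S_B$ and apply Lemma 4.3 with $i=j$. The lifted chain is invariant under translation by $e_j$, so $\partial_jg$ is bounded and harmonic. Stopping at $\sigma_r$ gives $\gamma_j(y)\le\sup_{W_r(E)}\gamma_j$. Let $r\to\infty$ and use upper semicontinuity.

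(b) It suffices to show that every $g$ from Lemma 4.3 is constant. Let $j\notin A$. The bounded function $\partial_jg$ is harmonic at all points whose coordinates in $B\setminus A$ are at least $L$.

Start at $z\in\Omega(r)$, and let $\tau$ be the first time that one of these coordinates falls below $L$. Stopping at $\tau\wedge\zeta_m$ gives
$$|\partial_jg(z)|\le\phi_E(r)+\mathbb E\big[\gamma_j(\hat z+Z_{\zeta_m});\ \tau=\infty\big].$$
Because $E$ is an exit of $B$, we have $\hat z+Z_{\zeta_m}\to o^E$ on $\{\tau=\infty\}$. Flatness and upper semicontinuity therefore yield
$$|\partial_jg(z)|\le\phi_E(r),\qquad z\in\Omega(r),\ j\notin A. \tag{8}$$

Put $e=\sum_{j\notin A}e_j$. If $z,z'\in\Omega(r)$, then $z+se$ and $z'+se$ lie in $\Omega(r+s)$, which is a product of intervals. By (8),
$$|g(z+se)-g(z)|\le M\sum_{r'\ge r}\phi_E(r'),$$
$$|g(z+se)-g(z'+se)|\le M|z-z'|\,\phi_E(r+s).$$
Letting $s\to\infty$, we see that the oscillation of $g$ on $\Omega(r)$ is at most $2M\sum_{r'\ge r}\phi_E(r')$. The return time of $E$ has a second moment, so this bound tends to zero as $r\to\infty$, by Lemma 3.3(a).

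Finally, $g$ evaluated along the lifted chain is a martingale with bounded increments, and $\sigma_r$ has finite mean. Hence every value of $g$ is an average of its values on $\Omega(r)$. This holds for all $r$, so $g$ is constant. ∎

### 4.3 Scattering and the dichotomy

The lower bound needs neither acyclicity nor non-criticality.

**Lemma 4.5.** Let $R$ be irreducible and recurrent, and let $B$ have two different exits $E$ and $E'$. For every $q\ge0$ there is a non-negative reward of degree $q$ such that
$$\limsup_{|n|\to\infty}\ |n|^{-q-1}\sup_{t,u}|D^t_u(n)|>0. \tag{9}$$
If $v_i^E\ne v_i^{E'}$, then (9) holds with $q=1$ and $F(n)=n_i$.

*Proof.* By Lemma 3.3(a), $B\ne[M]$. Fix $j\notin B$. Write $A=A(E)$ and $A'=A(E')$, and assume without loss of generality that $|A|\ge|A'|$. Take
$$F(n)=n_j^q\,\mathbf 1(n_l=o^E_l\text{ for all }l\in A).$$
Fix $x\in W_r(E)\cap S_B$ and $x'\in W_r(E')\cap S_B$.

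From $x$, with probability at least $1-\phi_E(r)$, the chain follows $E$ forever. The indicator then has long-run average $\pi_E(o^E)>0$.

From $x'$, with probability at least $1-\phi_{E'}(r)$, the chain follows $E'$ forever. The indicator is then eventually zero. Indeed, either $A=A'$ and the two classes are disjoint, or a coordinate in $A\setminus A'\subseteq I^+(E')$ tends to infinity.

Let $n$ and $n'$ be obtained from $x$ and $x'$ by replacing $\infty$ by $N$, and let $t=\lfloor N/2\rfloor$. For large $N$, (C) applies up to time $t$, and coordinate $j$ stays in $[N/2,2N]$. Thus
$$\liminf_{N\to\infty}\frac{F^t(n)-F^t(n')}{tN^q}\ge2^{-q}\pi_E(o^E)\big(1-\phi_E(r)\big)-2^q\phi_{E'}(r).$$
The right-hand side is positive for large $r$. The states $n$ and $n'$ are joined by a lattice path whose length does not depend on $N$, and whose states have norm $N$ for large $N$. This proves (9).

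Now let $F(n)=n_i$. The expected sum of the first $s$ steps from $x$ in coordinate $i$ differs from $sv_i^E$ by at most $(2\phi_E(r)+o(1))s$, and likewise for $x'$. Summing over $s<t$ gives
$$|F^t(n)-F^t(n')|\ge\tfrac12t^2\big(|v_i^E-v_i^{E'}|-2\phi_E(r)-2\phi_{E'}(r)-o(1)\big).$$
We conclude as before. ∎

We can now prove the main result.

**Theorem 4.6.** Let $R$ be a walk as in Section 2, in any dimension, that is irreducible, positive recurrent, non-critical and acyclic. Let $q\ge0$ be an integer.

(a) If $R$ does not scatter, then for every reward of degree $q$ there is a constant $c$ such that
$$|D^t_u(n)|\le c(1+|n|)^q\qquad\text{for all }n,\ u,\ t. \tag{10}$$

(b) If $R$ scatters, then every reward of degree $q$ satisfies $|D_u^t(n)|\le c(1+|n|)^{q+1}$, and some non-negative reward of degree $q$ satisfies (9).

*Proof.* Lemma 3.6 gives (H). Part (b) follows from Lemmas 4.1 and 4.5.

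For (a), suppose that $\Gamma_T\to\infty$. Every set has exactly one exit, and the regimes form a finite acyclic graph. The regime $S$ is flat trivially.

Let $E\neq S$ be a regime all of whose successors are flat. By Lemma 4.4(b) and the second part of (6), $\gamma$ vanishes on every $S_{A(E)\cup J}$ with $\emptyset\ne J\subseteq I^-(E)$. By Lemma 4.2, $E$ is flat.

By induction along the graph, all regimes are flat. Lemma 4.4(b) then gives $\gamma=0$ on $\bar S$, which contradicts (6). Hence $\Gamma_T$ is bounded, and (10) follows. ∎

For $q=1$, (10) is an affine bound. For $q=0$, it says that the bias terms of rewards such as $\mathbf 1(n_1=0)$ are bounded. By (3), the exponent in (10) cannot be lowered.

## 5 Three classes of random walks

### 5.1 Random walks with negative drift

As in [1], $R$ has *negative drift* if there is a $\delta>0$ such that $\sum_up_{n,u}u_i\le-\delta$ whenever $n_i>0$.

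**Theorem 5.1.** Let $R$ be irreducible and positive recurrent, with negative drift, and let $q\ge0$. Then (10) holds for all rewards of degree $q$ if and only if every induced chain has exactly one closed communicating class. Otherwise some reward of degree $q$ has bias terms of exact order $|n|^{q+1}$, in the sense of Theorem 4.6(b).

The condition holds if $M\le2$. In any dimension, it holds if for all $n$ and $i$ with $n_i>0$ there is a step $u$ with $p_{n,u}>0$, $u_i=-1$ and $u_l\le0$ for all $l<i$.

*Proof.* Every regime has $v_j^E\le-\delta$ for $j\notin A(E)$. So $R$ is non-critical, and the exits of $B$ are the regimes in $S_B$. Every arc strictly enlarges $A(E)$, so $R$ is acyclic. By Lemma 3.6, every state of $S_B$ leads to a regime. Hence the exits of $B$ are exactly the closed communicating classes of $R_B$, and Theorem 4.6 applies.

Under the last condition, every state of $S_B$ with a positive finite coordinate has a step that lowers its finite coordinates in the lexicographic order. This order is a well-order, so every state leads to the state whose finite coordinates are zero. When $|B|=1$, negative drift alone gives the same conclusion. This settles $M\le2$. ∎

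Under negative drift, the last condition covers parallel queues and feed-forward networks in which one job moves at a time. In particular it covers the two-node tandem system of [1, Section 6.1].

### 5.2 Monotone random walks

Call $R$ *monotone* if $P$ maps coordinatewise non-decreasing functions to such functions. By the usual coupling, uniformized open Jackson networks are monotone. So are uniformized parallel queues with constant arrival rates in which each service rate is non-increasing in the other queue lengths. The stability of the latter is studied in [3]. These walks need not have negative drift.

**Theorem 5.2.** Let $R$ be positive recurrent, non-critical and monotone, and let all its induced chains be irreducible. Then (10) holds for every reward of degree $q$.

*Proof.* A regime $E$ is determined by $A(E)$, and we may take the finite coordinates of $o^E$ to be zero. We first show that
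$$v^{E'}_j\le v_j^E\qquad\text{if }A(E)\subseteq A(E')\text{ and }j\notin A(E'). \tag{11}$$
Replace $\infty$ by $N$ in $o^{E'}$ and $o^E$. This gives states $n'\le n$ with $n'_j=n_j$. Monotonicity gives $\mathbb E_{n'}X_{t,j}\le\mathbb E_nX_{t,j}$. Take $t=N-L$, use (C), and let $N\to\infty$ to obtain (11).

We prove the following by induction on $|B|$: the set $B$ has an exit, and every exit $E^*$ of $B$ satisfies $A(E)\subseteq A(E^*)$ for all regimes $E$ with $A(E)\subseteq B$.

If this holds for a set, then every arc through that set strictly enlarges $A(E)$, since there are no loops. So the induction hypothesis and Lemma 3.6 provide an exit of $B$.

Let $E^*$ be any exit of $B$. Suppose that $A(E)\subseteq B$ but $A(E)\not\subseteq A(E^*)$. Let $E'$ be an exit of $B'=A(E)\cap A(E^*)$, which is a proper subset of $A(E)$. The chain $R_{A(E)}$ is irreducible and recurrent, so by Lemma 3.3(a), $E'$ is not an exit of $A(E)$. Hence there is a $j\in A(E)\cap I^-(E')$.

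As $E'$ is an exit of $B'$, we have $j\notin B'$, and so $j\in B\setminus A(E^*)$. By (11), $v_j^{E^*}\le v_j^{E'}<0$. This contradicts the fact that $E^*$ is an exit of $B$, and completes the induction.

It follows that exits are unique and that all arcs enlarge $A(E)$. Theorem 4.6(a) applies. ∎

### 5.3 Random walks in dimension three

Let $M=3$. Call $R$ *elliptic* if $p_{n,u}>0$ whenever $u=\pm e_i$ and $n+u\in S$. All induced chains are then irreducible. If $S_{\{i\}}$ is a regime, denote it by $E_i$ and its velocity by $v^i$. Let $o^i=o^{E_i}$ be its state with $i$-th coordinate $0$.

We say that $R$ *spirals* if $E_1,E_2,E_3$ all exist and, after relabelling,
$$v^i_{i+1}<0<v^i_{i+2}\qquad\text{for all }i,$$
with indices modulo 3. In that case put $\rho_i=v^i_{i+2}/|v^i_{i+1}|$ and $\rho=\rho_1\rho_2\rho_3$. The spiral is *contracting* if $\rho<1$. This is the condition for ergodicity of spirals found by Malyshev and Menshikov [7, 14].

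**Theorem 5.3.** Let $M=3$, and let $R$ be elliptic, positive recurrent and non-critical. If $R$ spirals, assume $\rho<1$. Let $q\ge0$. Then (10) holds for all rewards of degree $q$ if and only if there are no $i\ne j$ such that $E_i$ and $E_j$ exist and
$$v^i_j>0,\qquad v^j_i>0 .$$

*Proof.* **Reduction to a spiral.** Two different exits $E,E'$ of a set $B$ have incomparable sets $A(E)$ and $A(E')$. Otherwise one of them would make the other transient, by Lemma 3.3(a). Also $B\ne[3]$. So $R$ scatters exactly when a pair $i,j$ as in the statement exists, and then Lemma 4.5 applies.

Assume from now on that $R$ does not scatter. By Theorem 4.6 we may also assume that the arcs form a cycle.

An arc $E\to E'$ through $A(E)\cup J$ has $A(E')\cap J\ne\emptyset$, since otherwise $E'$ would be a second exit of $A(E)$. So no arc ends at $S_\emptyset$. Arcs through $[3]$ end at $S$, from which no arc starts. The cycle therefore consists of arcs $E_i\to E_j$, and such an arc means $v^i_j<0<v^j_i$. Cycles of length two are impossible, so $R$ spirals.

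Thus $I^-(E_i)=\{i+1\}$, and $E_i$ is the only exit of $\{i\}$ and of $\{i-1,i\}$. Write $Y_i=S_{\{i-1,i\}}$.

**Verification of (H).** By Lemma 3.6, only the regularity of $B=[3]$ is in question. Each $Y_i$ is trivially $1$-good. We claim that if $Y_{i+1}$ is $b$-good, with constant $c$, then $Y_i$ is $b'$-good for every $b'>\rho_ib$.

Let $n^k\to y\in Y_i$ and $N_k=|n^k|$. Choose $r_k,s_k\to\infty$ so slowly that $r_k+s_k=o(N_k)$ and $\mathbb P_y(\sigma_{r_k}\le s_k)\to1$. By (C), with probability tending to one, the walk from $n^k$ reaches within $s_k$ steps a state $x^k\in W_{r_k}(E_i)$ with $|x^k-n^k|\le s_k$.

Every sequence of such states satisfies $x^k\to o^i$ and $x^k/N_k\to e_{i+1}$. For the walks started there, Lemma 3.3(b) and (c) give
$$\tau/N_k\to1/|v^i_{i+1}|,\qquad X_\tau/N_k\to\rho_ie_{i+2},\qquad \mathbb E_{x^k}f_{b,c}(X_\tau)\to0 .$$
Hence $f_{b',c'}(n^k)\to0$ for $c'=1+c\rho_i+1/|v^i_{i+1}|$. This proves the claim.

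Since $\rho<1$, iterating the claim shows that all $Y_i$ are good. By Lemma 3.5(b), (a) and (b), in this order, the points $o^i$, the sets $S_{\{i\}}$ and the set $S_\emptyset$ are good. Lemma 3.5(c) now gives (H).

**The bias terms.** Choose $a=(1,\rho_1\rho_2,\rho_2)$, so that $a\cdot v^i\le0$ for all $i$. Suppose that $\Gamma_T\to\infty$.

Apply Lemma 4.3 at $y=o^i$, in direction $i+1$. On the plane $\{z_i=0\}$, optional stopping gives $g(z)=\mathbb Eg(z+Z_\xi)$. By ellipticity, $Z_\xi$ is the step of an irreducible random walk on $\mathbb Z^2$. Bounded harmonic functions of such a walk are constant [16, §24]. So $\partial_{i+1}g$ and $\partial_{i+2}g$ are constant on the plane.

Since $\mathbb EZ_\xi=v^i\,\mathbb E\xi$, these constants satisfy
$$v^i_{i+1}\partial_{i+1}g+v^i_{i+2}\partial_{i+2}g=0.$$
This gives the first inequality below. Lemmas 4.2 and 4.4(a) give the other two:
$$\gamma_{i+1}(o^i)\le\rho_i\,\gamma_{i+2}(o^i)\le\rho_i\sup_{Y_{i+1}}\gamma_{i+2}\le\rho_i\,\gamma_{i+2}(o^{i+1}).$$
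Going once around the cycle gives $\gamma_{i+1}(o^i)\le\rho\,\gamma_{i+1}(o^i)$. So all terms in the display vanish, and every $E_i$ is flat.

By Lemma 4.4(b) and (6), $\gamma=0$ on $S_B$ for every $B\ne\emptyset$. By Lemma 4.2 it also vanishes on $S_\emptyset$. This contradicts (6). ∎

## 6 Examples

In both examples $M=3$, $L=1$ and $F(n)=n_1$. Any probability that is not listed is assigned to the step $0$.

### 6.1 Quadratic growth under negative drift

Let $\lambda=1/10$. If $n_1=0$, or if both $n_2$ and $n_3$ are positive, each step $e_i$ has probability $\lambda$, and each admissible step $-e_i$ has probability $2\lambda$. In the remaining states $n_1>0$, and the probabilities are as follows.

| state | $e_1$ | $-e_1$ | $e_3-e_2$ | $e_2-e_3$ |
|---|---|---|---|---|
| $n_2=n_3=0$ | $\lambda$ | $3\lambda$ | $0$ | $0$ |
| $n_2>0,\ n_3=0$ | $\lambda$ | $2\lambda$ | $\lambda$ | $0$ |
| $n_2=0,\ n_3>0$ | $\lambda$ | $2\lambda$ | $0$ | $\lambda$ |

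The walk is irreducible and aperiodic, and every positive coordinate has drift at most $-\lambda$. Foster's criterion with $\sum_in_i^2$ gives positive recurrence. So all hypotheses of [1, Theorem 4.6] hold.

The chain $R_{\{2,3\}}$ has two closed classes, in which $(n_2,n_3)$ lies in $\{(0,0)\}$ and in $\{(1,0),(0,1)\}$. For $s\le N$, the mean of $X_{s,1}$ is $N-2\lambda s$ from $(N,0,0)$, and $N-\lambda s$ from $(N,1,0)$. Therefore
$$D^N_{e_2}(N,0,0)=\sum_{s<N}\lambda s=\frac{N(N-1)}{20}.$$
No affine bound exists, even for the mean length of one queue.

### 6.2 Quadratic growth for an elliptic walk

We give probabilities and velocities in units of $1/20$. The steps $e_3$ and $-e_3$ have probabilities $1$ and $9$. For $i\in\{1,2\}$, the step $-e_i$ has probability $2$. The step $e_i$ has probability $4$ if $n_3>0$ and $n_{3-i}=0$, and probability $1$ otherwise. Steps that would leave $S$ are suppressed.

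The interior velocity is $(-1,-1,-8)$. In $E_1$ and $E_2$ the finite coordinate is zero half of the time, so
$$v^1=(0,\tfrac12,-8),\qquad v^2=(\tfrac12,0,-8).$$
Both are exits of $\{1,2\}$, so $S_{\{1,2\}}$ is not a regime. In every regime with $3\in A(E)$, the third coordinate is positive with probability $1/9$. Hence $v^E_j\le-1+3/9<0$ for $j\notin A(E)$.

The walk is therefore non-critical. Arcs from $E_1$ and $E_2$ end at regimes with $3\in A(E)$, and arcs from those regimes enlarge $A(E)$. No arc ends at $S_\emptyset$. So the walk is acyclic.

By Lemma 3.6, $[3]$ has an exit, and the signs above force it to be $S$. Thus $R$ is positive recurrent. Since $v^1_1\ne v^2_1$, Lemmas 4.1 and 4.5 show that the bias terms of $F(n)=n_1$ have exactly quadratic order.

## 7 Conclusions

For irreducible, positive recurrent, non-critical acyclic walks on box partitions, scattering is the only obstruction to affine bounds on the bias terms of component-wise linear rewards. This determines the worst-case order of growth for all such walks with negative drift, in every dimension. It also gives bounds for many walks without negative drift.

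Three questions remain. First, the constant in (10) comes from a compactness argument. We have no formula for it, and we do not show that the linear programs of [2, 10] are feasible. Second, critical walks are not covered. An example is the three-node tandem system with equal service rates in [1, Section 6.2]. Third, for $M\ge4$ we have no upper bound for walks whose arcs form a cycle, although by Lemma 4.5 the absence of scattering remains necessary for affine bounds.
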